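# Predicting Negative Transfer from Pilot Runs Is Undecidable in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A central aim of multi-task learning is to tell in advance whether a source task will help or hurt a target task. The usual approach extrapolates from a table of pilot training runs. We show that no algorithm can do this in general, even for high-dimensional linear regression with a common regression vector, known noise levels and arbitrarily mild covariate shift. The obstruction is computational: it persists when the table comes from actual tasks, and every family of tasks consistent with it has the same sign of transfer, with a constant margin. We prove this in two settings. In the first, every run involves two tasks, and the sample ratios and measurement precision are constants. In the second, there are only four tasks. Four is optimal, since prediction is decidable for three tasks. The proofs show that training outcomes can certify strategies for nonlocal games, and then apply the theorem $\mathsf{MIP}^*=\mathsf{RE}$.

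## 1 Introduction

Training on several tasks can improve prediction on a target task [3]. It can also make prediction worse, which is called *negative transfer*. Trying every combination of datasets is expensive, so many methods predict the outcome from a smaller set of experiments. They use pairwise transfer tables [4, 5], surrogate models [6], or regressions over data mixtures [7].

The work [1] and its journal version [2] study transfer in high-dimensional linear regression. They express the risk of joint training through the task covariances and sample sizes. From its analysis of unequal noise levels, [1] also derives a heuristic that predicts multi-task results from single-task results. These contributions assume different inputs. The formula needs the covariance matrices, whereas a practitioner has the results of some training runs.

In this work, we ask whether that gap can be closed. A table of results may of course contain too little information. We therefore ask for the least one could want from a predictive theory: *when the pilot runs determine the sign of transfer in a new run, can that sign be computed?*

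**Main results.** The answer is no, and we find the number of tasks at which it becomes no.

- Completing a table of pairwise transfer effects is undecidable (Theorem 3.1). The sample ratios, error bars and margin do not depend on the number of tasks.
- Predicting transfer from runs on data mixtures is undecidable with four tasks, again with a constant margin (Theorem 3.2).
- With three tasks, prediction is decidable (Theorem 3.4). Every three-task problem is reproduced to accuracy $\epsilon$, at all sample ratios simultaneously, by covariances of size $O(\epsilon^{-4})$.

The first two results are our main contribution. The third shows that the second is sharp.

## 2 Problem Formulation for Predicting Transfer

We first describe the model and its risk, and then define the prediction problem.

**Problem setup.** Fix a rational $\kappa\in(1,3/2]$, as close to $1$ as desired. An *instance* with $t$ tasks consists of noise variances $\sigma_k^2\in[1,4]$ and positive definite matrices $\Sigma_1,\dots,\Sigma_t\in\mathbb R^{p\times p}$, of any size $p$, such that
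$$\Sigma_k\preceq\kappa\Sigma_l\quad\text{for all }k,l.$$
A *run* specifies a target $j$ and sample ratios $\rho\in[0,\infty)^t$ with $\rho_j\ge2$. Task $k$ supplies $\lfloor\rho_kp\rfloor$ samples
$$X_k=Z_k\Sigma_k^{1/2},\qquad Y_k=X_k\beta+\varepsilon_k .$$
The entries of the $Z_k$ are i.i.d. with mean zero, variance one and all moments finite. The noise is independent and centered, with variance $\sigma_k^2$.

We use the hard parameter sharing estimator of [2],
$$\hat\beta=\arg\min_{\beta'}\sum_k\|X_k\beta'-Y_k\|^2.$$
The tasks share $\beta$, so negative transfer comes from unequal noise, as in Section 3.2 of [1], in combination with covariate shift.

Let $\tau$ denote the trace divided by the dimension. For nonzero $a\in[0,\infty)^t$, put
$$G=\Big(\sum_ka_k\Sigma_k\Big)^{-1},\qquad \delta_k=\tau(\Sigma_kG),\qquad H_{kl}=\tau(\Sigma_kG\Sigma_lG).$$
Given a run, define $a$ and $L$ by
$$a_k(1+\delta_k)=\rho_k,\qquad L_k=\sum_l\frac{H_{kl}a_l}{1+\delta_l}(\sigma_l^2+L_l).\tag{2.1}$$

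**Lemma 2.1 (Risk).** *The equations (2.1) have a unique solution. Fix $t$, the noise variances and the run. Along any sequence of instances with $p\to\infty$,*
$$\mathbb E_\varepsilon\|\Sigma_j^{1/2}(\hat\beta-\beta)\|^2-L_j\to0\quad\text{in probability.}$$

This follows from the deterministic equivalent of [8]; see Appendix A. Replacing every $\Sigma_k$ by $\Sigma_k\otimes I$ leaves $L_j$ unchanged. Thus $L_j$ is always a limit of actual risks, and we call it the risk of the run. The *transfer gain* over single-task learning is
$$\Delta=\frac{\sigma_j^2}{\rho_j-1}-L_j.$$

**Problem statement.** A *query* consists of the following rational data:

- the number of tasks and their noise variances, which give all single-task risks;
- finitely many pilot runs, each with a reported risk, and a tolerance $\eta>0$;
- one new run.

An instance with these noise variances *fits within $\eta$* if its risk in each pilot run is within $\eta$ of the reported value.

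Fix a rational margin $\gamma>0$. A query is *positive* if some instance fits within $\eta$, and every instance that fits within $2\eta$ has $\Delta\ge\gamma$ in the new run. It is *negative* if the same holds with $\Delta\le-\gamma$. In either case we call it *decisive*.

A *predictor* is an algorithm that halts on every query and returns the correct sign on decisive queries. It may answer anything on other queries, and its running time is unrestricted.

## 3 Predicting Transfer from Pilot Runs

Both negative results have the same form. Consider a computable map from pairs of Turing machines $(M_+,M_-)$ to queries. We say it *encodes halting* if, for each choice of sign:

- **(H1)** If $M_\pm$ halts, some instance fits within $\eta$ and has $\pm\Delta\ge\gamma$.
- **(H2)** If $M_\mp$ does not halt, every instance that fits within $2\eta$ has $\pm\Delta\ge\gamma$.

### 3.1 Pairwise Runs

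**Theorem 3.1 (Pairwise tables).** *There are $y,\eta,\gamma>0$, depending only on $\kappa$, and a map that encodes halting with tolerance $\eta$ and margin $\gamma$. Every run in its queries, including the new run, uses one target with sample ratio $2$ and one source with sample ratio $y$.*

The starting point is the effect of a small source. For target $j$ and source $k$, let $\mu_{jk}=\tau(\Sigma_j^{-1}\Sigma_k)$. Appendix A shows that
$$\Delta=y\,g(\mu_{jk})+O(y^2),\qquad g(\mu)=\frac{2\mu\big((2+\mu)\sigma_j^2-\sigma_k^2\big)}{(1+\mu)^2}.\tag{3.1}$$
Pairwise runs therefore measure overlaps between covariances. Suitable overlaps force the eigenspaces of the covariances to form a strategy for one of two nonlocal games. The new run reveals which game they win. The proof is in Appendix B.

### 3.2 Four Tasks

Theorem 3.1 uses one task for each projection in a strategy. Runs on mixtures let us store all of them in four covariances.

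**Theorem 3.2 (Four tasks).** *There is $\gamma>0$, depending only on $\kappa$, and a map that encodes halting with margin $\gamma$ whose queries have four tasks. The new run is the same two-task run in every query.*

Here the tolerance depends on the machines. The main difficulty is that the reported risks must be computed without knowing a winning strategy, while mixture runs reveal all pairwise overlaps of the stored subspaces.

We resolve this by spreading the strategy over the edges of a graph. All pairwise overlaps are then known in advance, yet they still certify the strategy. The pilot runs see the fourth covariance only to second order, and the identity of the game first appears at fourth order. The proof is in Appendix C.

**Corollary 3.3.** *For the queries of either theorem:*

1. *There is no predictor. Every algorithm that always halts errs on infinitely many decisive queries.*
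2. *For every consistent, recursively axiomatized theory containing ZFC, there is a positive query that the theory cannot prove to be positive.*

*Proof.* Given a program $e$, let $M_+$ halt exactly when $e$ outputs $0$ on input $e$, and let $M_-$ halt exactly when it outputs $1$. The query is positive in the first case and negative in the second. A predictor would separate these two sets of programs, which are recursively inseparable. Finitely many errors could be corrected by a lookup table.

For the second claim, let $M_+$ halt immediately and let $M_-$ search for a contradiction in the theory. The query is positive. By (H1), a proof of this would show that $M_-$ never halts, contrary to Gödel's second incompleteness theorem. ∎

**Algorithmic consequence.** The corollary covers every terminating rule that uses only the table, including affinity scores and fitted mixing laws. An algorithm that is allowed to run forever on other queries can be correct on all decisive ones only if its running time on them exceeds every computable bound. Otherwise a timeout would turn it into a predictor.

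### 3.3 Three Tasks

**Theorem 3.4 (Three tasks).** *For every instance with $t\le3$ and every $\epsilon\in(0,1)$, there is an instance of size at most $C_\kappa\epsilon^{-4}$, with the same noise variances, whose risk differs by at most $\epsilon$ in every run. Consequently, for every margin, there is a predictor for queries with at most three tasks.*

The predictor searches over small instances; the proof is in Appendix D. For four tasks, no computable function of $\epsilon$ can replace $C_\kappa\epsilon^{-4}$, since the same search would contradict Corollary 3.3.

## 4 Related Work

*Multi-task learning theory.* The analysis of [1, 2] has been extended to interpolators [15], data mixtures [16] and private sources [17]. These works compute risk from population quantities. We study inference from some risks to others. Ben-David et al. [23] construct a learning problem whose learnability is independent of ZFC. Their argument is set-theoretic, whereas our queries are finite tables about least squares.

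*Nonlocal games.* Our source of undecidability is the theorem of Ji et al. [9], in the constant-answer form of Dong et al. [10]; see also [11]. The connection between traces of products of positive matrices, quantum correlations and Connes' embedding problem is known [18, 19]. Fu, Miller and Slofstra [21] prove undecidability of exact membership for constant-sized correlations. Collins and Dykema [20] reduce Connes' problem to spectra of sums with matrix coefficients, while data mixtures provide only scalar coefficients. Making the observed data independent of the strategy is analogous to zero knowledge [22].

*Matrix pencils.* Theorem 3.4 uses the Helton–Vinnikov theorem [12] in the form given by Borcea and Brändén [13]. The closest approximation result we draw on for context is the validity of Horn's inequalities in finite factors [24], which concerns the spectra of $A$, $B$ and $A+B$. Constructing polynomials whose zeros avoid a given set by $L^2$ estimates is an established method [14, 25].

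## 5 Conclusions and Open Problems

We showed that pilot runs can determine the sign of transfer without making it computable, and that this happens exactly from four tasks onward.

The results are worst-case. The predictor does not choose the runs or see the features, and it has no upper bound on the dimension. With such a bound, exhaustive search works. It would be interesting to find the complexity of prediction in terms of that bound, and natural conditions on the covariances that make it efficient. Our three-task theorem assumes a common $\beta$, and we leave model shift open.

## A Missing Details of Problem Formulation

All risks are invariant under $\Sigma_k\mapsto T\Sigma_kT^\top$ with $T$ invertible, so we may normalize any one covariance to $I$. Write $|a|=\sum_ka_k$. The definitions give
$$\sum_ka_k\delta_k=1,\qquad \sum_lH_{kl}a_l=\delta_k\le\frac{\kappa}{|a|},\qquad 0\le H_{kl}=-\partial_l\delta_k\le\frac{\kappa^2}{|a|^2}.$$

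**Existence and uniqueness.** Any solution of (2.1) has $a_j\ge\rho_j-1\ge1$. The map $a_k\mapsto\rho_k/(1+\delta_k(a))$ preserves the set $\{a_j\ge1\}$, because $\delta_j\le1/a_j$.

Use the coordinates $\log a_k$ for those $k$ with $\rho_k>0$. The Jacobian of the map is nonnegative, with row sums $\delta_k/(1+\delta_k)\le\kappa/(1+\kappa)$. The map is therefore a contraction and has a unique fixed point.

Let $K_{kl}=H_{kl}a_l/(1+\delta_l)$. Then $K(\mathbf 1+\delta)=\delta$, so $K$ has norm at most $\kappa/(1+\kappa)$ for the norm $\max_k|v_k|/(1+\delta_k)$. Hence $L=(I-K)^{-1}K\sigma^2$ is well defined.

**Lemma A.1 (Stability).** *Suppose two instances have the same noise variances, and their functions $\delta_k,H_{kl}$ differ by at most $\epsilon$ on $\{|a|=1\}$. Then their risks differ by $O(\epsilon)$, uniformly over runs.*

*Proof.* By homogeneity, the two contractions differ by at most $\epsilon$. Their fixed points thus differ by $O(\epsilon)$ in logarithmic coordinates. The matrices $K$ then differ by $O(\epsilon)$ in maximum absolute row sum, and the formula for $L$ gives the claim. ∎

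**Proof of the limit in Lemma 2.1.** Normalize $\Sigma_j=I$. For $u\in[0,1]$, let $\omega_k=1+u\sigma_k^2$ and $S_u=p^{-1}\sum_k\omega_kX_k^\top X_k$. The risk averaged over the noise equals $-\partial_u\tau(S_u^{-1})$ at $u=0$.

Theorem 1 of [8] gives, for each $\lambda>0$,
$$\tau\big((S_u+\lambda I)^{-1}\big)-\tau(G_\lambda)\to0,$$
where $G_\lambda=(\sum_ka_k\Sigma_k+\lambda I)^{-1}$ and $a$ is the unique nonnegative solution of
$$a_k\big(\omega_k^{-1}+\tau(\Sigma_kG_\lambda)\big)=\rho_k.$$
Both terms change by $O(\lambda)$ when $\lambda$ is set to zero. For the first, $\lambda_{\min}(S_u)$ is bounded below with probability tending to one, since $\rho_j\ge2$ [26]. For the second, the contraction argument above applies.

At $\lambda=0$, both terms have bounded second derivatives in $u$, the second by the implicit function theorem. Their first derivatives at zero therefore have a vanishing difference. Differentiating the fixed-point equation gives
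$$a_k'=\frac{a_k(\sigma_k^2-\delta_k')}{1+\delta_k},\qquad \delta_k'=-\sum_lH_{kl}a_l'.$$
So $-\delta'=L$. ∎

**Proof of (3.1).** Write $\mu=\mu_{jk}$. At $y=0$ we have $a_j=\delta_j=H_{jj}=1$ and $\delta_k=H_{jk}=\mu$. Put $e=a_k\delta_k=y\mu/(1+\mu)+O(y^2)$. Then $a_j\delta_j=1-e$ and $a_j=1+e$, so $\delta_j=1-2e+O(y^2)$.

The vector $v=L-\sigma_j^2\delta$ solves $v=Kv+K(\sigma^2-\sigma_j^2\mathbf 1)$, so $v=O(y)$. Since $K_{jj}=1/2+O(y)$ and $K_{jk}=y\mu/(1+\mu)^2+O(y^2)$,
$$v_j=\frac{2y\mu(\sigma_k^2-\sigma_j^2)}{(1+\mu)^2}+O(y^2).$$
Substituting in $\Delta=\sigma_j^2(1-\delta_j)-v_j$ proves (3.1). The constants depend only on $\kappa$. ∎

Note that
$$g'(\mu)=\frac{2\big(2\sigma_j^2+\sigma_k^2(\mu-1)\big)}{(1+\mu)^3}$$
is bounded below by a positive constant on $[1/\kappa,\kappa]$.

## B Proof of Theorem 3.1

**Notation.** Let $\|X\|_2^2=\operatorname{Tr}(X^\top X)/p$, where $p$ is the ambient dimension. Given a small parameter $h$, we write $X\approx Y$ if $\|X-Y\|_2\le Ch^c$, and likewise for scalars. The constants $C,c>0$ never depend on the dimension. In this appendix they depend only on $\kappa$.

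All our matrices have bounded operator norm, so $\approx$ is preserved by sums, products and normalized traces. We use two rounding rules, both checked one eigenvalue or singular value at a time.

- **(R1)** Suppose $X$ is symmetric and $q(X)\approx0$ for a fixed polynomial $q$ with simple real roots. Moving each eigenvalue to the nearest root gives $X'\approx X$.
- **(R2)** Suppose $X^\top X\approx I$ and $X$ has at least as many rows as columns. Replacing its singular values by $1$ gives an isometry $X'\approx X$.

### B.1 A system of projections

A *measurement* on a space is a family of orthogonal projections, indexed by $\mathbb Z_m$, that sum to the identity.

**Fact B.1** ([9, 10]; see [11], Section 1 and Theorem 2.2). *There is an absolute constant $m\ge2$ and an algorithm that maps a machine $M$ to a finite set $\mathcal X$ and a set $\mathcal L\subset(\mathcal X\times\mathbb Z_m)^2$ with the following properties.*

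1. *If $M$ halts, there are measurements $(A_{xa})_a$ and $(B_{xb})_b$, $x\in\mathcal X$, on some $\mathbb R^d$ with $A_{xa}B_{x'b}=0$ for all $(x,a,x',b)\in\mathcal L$.*
2. *If $M$ does not halt, then for all measurements $A_x$ on $\mathbb R^{d_1}$ and $B_x$ on $\mathbb R^{d_2}$, and every $T\in\mathbb R^{d_1\times d_2}$, some pair $x,x'$ satisfies*
$$\sum_{a,b:\,(x,a,x',b)\in\mathcal L}\|A_{xa}TB_{x'b}\|_F^2\ge\tfrac12\|T\|_F^2.$$

This is $\mathsf{MIP}^*=\mathsf{RE}$ with constant answer length. The set $\mathcal L$ lists the losing answers to question pairs of positive probability. Part 1 describes a perfect strategy on a maximally entangled state, with complex matrices written as real matrices of twice the size. Part 2 says that the entangled value is at most $1/2$.

A *system* specifies rationals $r_u$ for $1\le u\le N$, and rationals $r_{uv}$ for the pairs $\{u,v\}$ in a set $\mathcal E$. An *$h$-solution* is a family of real orthogonal projections of a common size with
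$$|\tau(P_u)-r_u|\le h,\qquad |\tau(P_uP_v)-r_{uv}|\le h\quad(\{u,v\}\in\mathcal E).$$
Put $\theta=1/(3m)$.

**Lemma B.2.** *From $(M_+,M_-)$ one can compute a system with $r_1=r_2=1/3$ and $\{1,2\}\notin\mathcal E$ such that:*

1. *If $M_+$ halts, there is an exact solution with $\tau(P_1P_2)=\theta$. If $M_-$ halts, there is one with $\tau(P_1P_2)=0$.*
2. *If $M_-$ does not halt, every $h$-solution has $\tau(P_1P_2)\approx\theta$. If $M_+$ does not halt, every $h$-solution has $\tau(P_1P_2)\approx0$.*

*The constants in part 2 are absolute.*

*Proof.* Start with four projections and the constraints
$$r_1=r_2=r_3=\tfrac13,\quad r_4=\tfrac23,\quad r_{23}=0,\quad r_{24}=r_{34}=\tfrac13,\quad r_{14}=\theta.$$
Write $P_+=P_2$ and $P_-=P_3$. For each sign, apply Fact B.1 to $M_\pm$ and add projections $A^\pm_{xa},B^\pm_{xb}$ of normalized trace $\theta$. Require
$$\tau(A^\pm_{xa}P_1)=\tau(B^\pm_{xb}P_\pm)=\theta,\qquad \tau(A^\pm_{xa}A^\pm_{xa'})=\tau(B^\pm_{xa}B^\pm_{xa'})=0\quad(a\ne a').$$
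Also require $\tau(A^\pm_{xa}B^\pm_{x'b})=0$ for every tuple in $\mathcal L_\pm$.

*Part 1.* Suppose $M_+$ halts, and take its measurements on $\mathbb R^d$. Work in a direct sum of $3m$ copies of $\mathbb R^d$. Let each of $P_1,P_2,P_3$ project onto $m$ of the copies, numbered by $\mathbb Z_m$. Choose them so that $P_1$ and $P_2$ share exactly their copy number $0$, and $P_3$ is orthogonal to both. Set $P_4=P_2+P_3$.

Let $A^+_{xa}$ act as $A_{x,a+i}$ on copy $i$ of $P_1$, and let $B^+_{xb}$ act as $B_{x,b+i}$ on copy $i$ of $P_2$. Each has rank $d$. Their product lives on the shared copy, where it vanishes for tuples in $\mathcal L_+$. Let $A^-_{xa}$ project onto copy $a$ of $P_1$, and $B^-_{xb}$ onto copy $b$ of $P_3$. All constraints hold. If $M_-$ halts, exchange the two signs.

*Part 2.* Expanding squared norms gives $P_4\approx P_2+P_3$, so
$$\tau(P_1P_2)+\tau(P_1P_3)\approx\theta.$$
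In the same way, $\sum_aA^\pm_{xa}\approx P_1$ and $A^\pm_{xa}A^\pm_{xa'}\approx0$ for $a\ne a'$.

Identify $\mathbb Z_m$ with $\{1,\dots,m\}$, compress $\sum_aaA^\pm_{xa}$ to the range of $P_1$, and apply (R1) with these roots. The spectral projections of the result form a measurement on that range. They are Lagrange polynomials of the rounded matrix, so they are $\approx A^\pm_{xa}$. Round the $B^\pm_{xb}$ on the range of $P_\pm$ in the same way.

If $M_\pm$ does not halt, apply Fact B.1(2) to these measurements with $T=P_1P_\pm$. After division by the dimension, the left side has at most $m^2$ terms, each $\approx\tau(A^\pm_{xa}B^\pm_{x'b})\approx0$. Hence $\tau(P_1P_\pm)\approx0$. Every estimate involved only $O(m)$ projections, so the constants are absolute. ∎

### B.2 The table

Apply Lemma B.2 with the two machines exchanged. Use tasks $1,\dots,N$ and two reference tasks, named $0$ and $\infty$. An exact solution gives the instance
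$$\Sigma_0=I,\qquad\Sigma_\infty=\kappa I,\qquad\Sigma_u=I+(\kappa-1)P_u.$$
With $b=(\kappa-1)^2/\kappa$, this instance has
$$\mu_{uv}=1+(\kappa-1)\tau(P_v)-(1-\kappa^{-1})\tau(P_u)-b\,\tau(P_uP_v).\tag{B.1}$$
The formula covers the reference tasks if we set $P_0=0$ and $P_\infty=I$.

Let $\sigma_2^2=3+b/3-b\theta/2$, and let all other noise variances be $1$. The pilot runs use the (target, source) pairs $(0,\infty)$, all $(0,u)$ and $(u,0)$, and all $(u,v)$ with $\{u,v\}\in\mathcal E$. For each of them, the system and (B.1) prescribe a value $\mu^*$. Report the risk $\sigma_j^2-yg(\mu^*)$, where $j$ is the target.

Take $\eta=C_1y^2$, where $C_1$ bounds the error constant in (3.1). Then every exact solution fits within $\eta$. The new run has target $1$ and source $2$.

Now suppose an instance fits within $2\eta$, and use $\approx$ with $h=y$. Since $g'$ is bounded below, every measured $\mu$ is within $O(y)$ of $\mu^*$. Normalize $\Sigma_0=I$.

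From $\Sigma_\infty\preceq\kappa I$ and $\tau(\Sigma_\infty)\approx\kappa$ we get $\Sigma_\infty\approx\kappa I$. Since $\Sigma_u\succeq\Sigma_\infty/\kappa$, monotonicity of eigenvalues shows that the negative part of $\Sigma_u-I$ is $\approx0$. Also $\Sigma_u\preceq\kappa I$, and
$$\tau\big((\Sigma_u-I)(\kappa I-\Sigma_u)\Sigma_u^{-1}\big)=1+\kappa-\mu_{0u}-\kappa\mu_{u0}\approx0.$$
The function $(x-1)(\kappa-x)/x$ is nonnegative on $[1,\kappa]$, so $(\Sigma_u-I)(\kappa I-\Sigma_u)\approx0$. By (R1), $\Sigma_u\approx I+(\kappa-1)P_u$ for a projection $P_u$.

By (B.1), these projections form a $Cy^c$-solution, and
$$2+\mu_{12}-\sigma_2^2\approx b\big(\theta/2-\tau(P_1P_2)\big).$$
Choose $y$ to be a sufficiently small rational constant. Then (3.1) and Lemma B.2 give (H1) and (H2), with $\gamma$ a constant multiple of $b\theta y$. ∎

## C Proof of Theorem 3.2

Take the system of Lemma B.2. In this appendix, the constants in $\approx$ may depend on the system. They arise from finitely many explicit inequalities and rational linear equations, so they are computable from it. We choose $h$ last.

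### C.1 Spreading a solution over a graph

Add a label $0$, which now stands for $P_0=I$. Put $r_0=1$ and $r_{0u}=r_{uu}=r_u$. Build a graph with labelled edges as follows.

- Start with one hub vertex for each $u=1,\dots,N$.
- For each $\{u,v\}\in\mathcal E$, join hubs $u$ and $v$ by a new path of two edges, labelled $u,v$ in that order.
- Join hubs $1$ and $2$ by $R$ new paths of five edges, labelled $1,1,0,2,2$. Call the middle three edges of these paths *main*.

Whenever two edges meet, $r_{uv}$ is defined for their labels. For each $u\ge1$, the edges labelled $u$ form a nonempty connected subgraph.

Let $n$ be the number of vertices, let $u(f)$ be the label of edge $f$, and put $D=2n-1+\sum_fr_{u(f)}$. Choose $R$ large enough that $R\le D\le14R$.

Let $J=I_n-\mathbf 1\mathbf 1^\top/n=ZZ^\top$, where $Z$ is an $n\times(n-1)$ isometry. Given an exact solution on $\mathbb R^d$, write $P_u=U_uU_u^\top$ with $U_u$ an isometry. Define one block for a symbol $*$, one for each vertex $i$, and one for each edge $f=(i,j)$:
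$$V_*=Z\otimes I_d,\qquad V_i=Je_i\otimes I_d,\qquad V_f=(e_i-e_j)\otimes U_{u(f)}.$$
Their Gram matrix $W=(V_\alpha^\top V_\beta)$ has size $p=Dd$. Let $E_\alpha$ project onto block $\alpha$.

The *profile* of a symmetric matrix $W$, relative to orthogonal projections $E_\alpha$ that sum to $I$, is the list
$$\tau(E_\alpha),\qquad\tau(E_\alpha W),\qquad\tau(E_\alpha WE_\beta W).$$
For the matrix just constructed, the profile depends only on the system. Indeed, each block has the form $F_\alpha\otimes U_u$ and satisfies $V_\alpha^\top V_\alpha=c_\alpha I$, with $c_\alpha\in\{1,1-1/n,2\}$. Moreover,
$$\|V_\alpha^\top V_\beta\|_F^2=\|F_\alpha^\top F_\beta\|_F^2\,\operatorname{Tr}(P_uP_v),$$
and the first factor vanishes unless $r_{uv}$ is defined. These formulas define a rational *ideal profile*, whether or not the system has a solution.

Let $E$ be the sum of the $E_f$ over main edges. Put $b=(\kappa-1)/4$ and
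$$\nu(W)=\tau\big((I+bEWE)^{-1}\big).$$

**Lemma C.1 (Rigidity).** *There are $c_0\in(0,1)$, depending only on $\kappa$, and a computable rational $\nu_0\in(0,1]$ with the following property. Suppose $W\succeq0$ has computably bounded norm and its profile is $\approx$ the ideal one. Then there is a $Ch^c$-solution $(P_u)$ such that*
$$\nu(W)\approx\nu_0+\Psi,\qquad c_0\,\tau(P_1P_2)\le\Psi\le\tau(P_1P_2).$$
*If $W$ is built from an exact solution, this holds with equality in place of $\approx$, for that solution.*

*Proof.* Tensor with an identity so that $d=p/D$ and all $r_ud$ are integers. Move a fraction $\approx0$ of the basis vectors between blocks, so that each $E_\alpha$ has exactly its ideal rank.

Let $V_\alpha$ be the restriction of $W^{1/2}$ to block $\alpha$, and let $Q_\alpha=V_\alpha V_\alpha^\top$. Then $\tau(Q_\alpha Q_\beta)=\tau(E_\alpha WE_\beta W)$.

**Step I: Recovering the coordinates.** The squared norms of $V_\alpha^\top V_\alpha-c_\alpha I$ and of $\sum_iQ_i-Q_*$ are linear in the profile and vanish for the ideal one. Hence
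$$V_\alpha^\top V_\alpha\approx c_\alpha I,\qquad\sum_iQ_i\approx Q_*.$$
It follows that
$$\|V_\alpha-Q_*V_\alpha\|_2^2\approx\|V_\alpha\|_2^2-\|V_*^\top V_\alpha\|_2^2\approx0,$$
where the last step uses that the columns of each $F_\alpha$ are orthogonal to $\mathbf 1$. With $\Phi=[V_1,\dots,V_n]$, we obtain
$$\Phi\Phi^\top V_\alpha\approx V_\alpha\quad\text{for all }\alpha.\tag{C.1}$$

In particular, $I-\Phi^\top\Phi$ is approximately idempotent, and its diagonal blocks are $\approx I_d/n$. Apply (R1) and adjust the rank to $d$. This gives $I-\Phi^\top\Phi\approx OO^\top$ for an $nd\times d$ isometry $O$.

The square blocks of $O$ satisfy $O_iO_i^\top\approx I_d/n$. By (R2), $\sqrt n\,O_i\approx O_i'$ for an orthogonal matrix $O_i'$. Replace $V_i$ by $V_iO_i'$. This preserves the profile and (C.1), and gives $\Phi^\top\Phi\approx J\otimes I_d$.

**Step II: Recovering the solution.** For an edge $f=(i,j)$, let $Y_f=\Phi^\top V_f$. By (C.1),
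$$Y_f^\top Y_{f'}\approx V_f^\top V_{f'},\qquad(J\otimes I_d)Y_f\approx Y_f.$$
The profile shows that all blocks of $Y_f$ other than $i$ and $j$ are $\approx0$. The second relation shows that its blocks sum to $\approx0$. By (R2),
$$Y_f\approx(e_i-e_j)\otimes U_f$$
for an isometry $U_f$ of size $d\times r_{u(f)}d$.

Put $P_f=U_fU_f^\top$. If $f$ and $f'$ meet, the profile gives $\tau(P_fP_{f'})\approx r_{u(f)u(f')}$. When their labels agree, this means $P_f\approx P_{f'}$. By connectivity, choosing one edge with each label gives a $Ch^c$-solution $(P_u)$ with $P_f\approx P_{u(f)}$.

**Step III: Computing $\nu$.** Main edges on different paths are disjoint. Thus, up to $\approx$, the main part of $W$ is a direct sum of $R$ matrices $2I+T$, one for each path $f,f',f''$ of main edges.

The nonzero blocks of $T$ are $\pm U_f^\top U_{f'}$, $\pm U_{f'}^\top U_{f''}$ and their transposes, and $U_{f'}$ is orthogonal. Hence $\|T\|\le\sqrt2$, odd powers of $T$ have trace zero, and
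$$\operatorname{Tr}T^{2k}=2\operatorname{Tr}(P_f+P_{f''})^k\qquad(k\ge1).$$
Expanding the inverse gives $\nu(W)\approx\nu_0+\Psi$, where $\nu_0$ is the value obtained when $P_1P_2=0$, and
$$\Psi=\frac{2R}{D}\sum_{k\ge2}\frac{b^{2k}}{(1+2b)^{2k+1}}\Big(\tau\big((P_1+P_2)^k\big)-\tfrac23\Big).$$

The last factor is the sum of the normalized traces of the $2^k-2$ words containing both projections. Each equals $\tau((P_1P_2P_1)^l)$ for some $l\ge1$, so it lies in $[0,\tau(P_1P_2)]$. Since $b\le1/8$, this gives $\Psi\le\tau(P_1P_2)$. The term $k=2$ gives the lower bound, with $c_0=2b^4/(7(1+2b)^5)$. ∎

### C.2 Four covariances

Choose a computable $w$ that bounds $\|W\|$ for every exact solution, and bounds $\|W\|_2$ whenever the profile is within $1$ of the ideal one. Choose a rational $\omega\in(0,1)$ with $3\omega w\le c_0\theta/8$. Set
$$\Omega=E+\omega(I-E),\qquad B=\Omega W\Omega.$$
Then
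$$\|B-EWE\|_2\le c_0\theta/8.\tag{C.2}$$
For an exact solution this also holds in operator norm, so $0\preceq B\preceq4I$.

Pick distinct rationals $\lambda_\alpha\in[\kappa^{-1/2},1]$ and let $A=\sum_\alpha\lambda_\alpha E_\alpha$. An exact solution gives the covariances
$$\Sigma_1=I,\qquad\Sigma_2=A,\qquad\Sigma_3=A^2,\qquad\Sigma_4=(I+bB)/\kappa.$$
All four lie between $I/\kappa$ and $I$, so they form an instance. The noise variances are
$$\sigma_4^2=1,\qquad\sigma_1^2=\sigma_2^2=\sigma_3^2=s:=2+\kappa(\nu_0+c_0\theta/2)\in[2,4].$$

The profiles of $W$ and $\Sigma_4$ determine each other by an invertible rational linear map. This defines the ideal profile of $\Sigma_4$.

Put $\ell_\alpha=x\lambda_\alpha+z\lambda_\alpha^2$. For a polynomial $q$,
$$\begin{aligned}\tau\big(q(xA+zA^2+y\Sigma_4)\big)={}&\sum_\alpha q(\ell_\alpha)\tau(E_\alpha)+y\sum_\alpha q'(\ell_\alpha)\tau(E_\alpha\Sigma_4)\\&+\frac{y^2}{2}\sum_{\alpha,\beta}q'[\ell_\alpha,\ell_\beta]\,\tau(E_\alpha\Sigma_4E_\beta\Sigma_4)+O(y^3).\end{aligned}\tag{C.3}$$
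Here $q'[u,v]=(q'(u)-q'(v))/(u-v)$ and $q'[u,u]=q''(u)$. The identity follows by expanding monomials. For $x,z\ge0$ it also holds with $q(u)=1/(1+u)$, by the resolvent expansion.

### C.3 The table

For any four-task instance with $\Sigma_1=I$, write
$$F(x,z,y)=\tau\big((I+x\Sigma_2+z\Sigma_3+y\Sigma_4)^{-1}\big)=\sum_{i\ge0}F_i(x,z)\,y^i.$$
Let $F_0^*,F_1^*,F_2^*$ be the rational functions obtained from (C.3) with $q(u)=1/(1+u)$ and the ideal profile.

Consider the run with target $1$ and $\rho=\Lambda(1,x,z,y)$, where $x,z,y\in[0,1]$. For large $\Lambda$, both $\delta$ and $L$ are $O(1/\Lambda)$, and $a_k=\rho_k(1+O(1/\Lambda))$. Hence (2.1) gives
$$\Lambda L_1=sF+(s-1)\,y\,\partial_yF+O(1/\Lambda).\tag{C.4}$$

Let $1/h$ be a large integer and $\Lambda=h^{-3}$. The pilot runs are those with $x,z\in h\mathbb Z\cap[0,1]$ and $y\in\{0,h,2h\}$. Report the risks
$$\Lambda^{-1}\sum_{i=0}^2\big(s+(s-1)i\big)F_i^*(x,z)\,y^i,$$
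with tolerance $\eta=C_2h^6$. By (C.3) and (C.4), every exact solution fits within $\eta$ if $C_2$ is large enough.

**Lemma C.2.** *If an instance with $\Sigma_1=I$ fits within $2\eta$, there are orthogonal projections $E_\alpha$ summing to $I$ for which the profile of $\Sigma_4$ is $\approx$ the ideal one.*

*Proof.* Interpolation at the three values of $y$ gives $F_i-F_i^*=O(h)$ on the grid, for $i\le2$. All derivatives of these functions have computable bounds, so the estimate extends to $[0,1]^2$. Finite differences with step $h^{1/(k+1)}$ show that their derivatives of order $k$ at the origin differ by $O(h^{1/(k+1)})$.

The homogeneous part of $F$ of degree $k$ is $(-1)^k\tau((x\Sigma_2+z\Sigma_3+y\Sigma_4)^k)$. So for each fixed polynomial $q$, the coefficients of $\tau(q(x\Sigma_2+z\Sigma_3+y\Sigma_4))$ of degree at most two in $y$ are $\approx$ those given by (C.3) with the ideal profile.

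Take $(x,z,y)=(1,0,0)$ and $q(u)=\prod_\alpha(u-\lambda_\alpha)^2$. By (R1), $\Sigma_2\approx A:=\sum_\alpha\lambda_\alpha E_\alpha$ for spectral projections $E_\alpha$.

The coefficients of $x^4$, $x^2z$ and $z^2$ show that $\tau(\Sigma_2^4)$, $\tau(\Sigma_2^2\Sigma_3)$ and $\tau(\Sigma_3^2)$ are $\approx$ the same number. Hence $\Sigma_3\approx\Sigma_2^2\approx A^2$.

Therefore, for each fixed $q,x,z$, the three sums in (C.3) are $\approx$ the same for the actual and ideal profiles. It remains to recover the profile linearly from finitely many such sums.

With $(x,z)=(1,0)$, taking $q$ or $q'$ to be a Lagrange polynomial gives $\tau(E_\alpha)$ or $\tau(E_\alpha\Sigma_4)$. Next fix $\alpha,\beta$, possibly equal, and take $(x,z)=(-\lambda_\alpha-\lambda_\beta,1)$. Then $\ell_{\alpha'}=\ell_\alpha$ exactly when $\alpha'\in\{\alpha,\beta\}$.

By Hermite interpolation, choose $q'$ to vanish at every $\ell_{\alpha'}$, with $q''=1$ at $\ell_\alpha$ and $q''=0$ at the other values. The third sum becomes
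$$\sum_{\alpha',\beta'\in\{\alpha,\beta\}}\tau(E_{\alpha'}\Sigma_4E_{\beta'}\Sigma_4).$$
The case $\alpha=\beta$ gives the diagonal entries, and subtraction gives the rest. ∎

### C.4 The new run

Suppose an instance fits within $2\eta$, and normalize $\Sigma_1=I$. Since $\Sigma_1\preceq\kappa\Sigma_4$, the matrix $B=(\kappa\Sigma_4-I)/b$ is positive semidefinite. Using the projections of Lemma C.2, define $W=\Omega^{-1}B\Omega^{-1}$. Lemma C.1 applies to $W$.

We have $\mu_{41}=\kappa\,\tau((I+bB)^{-1})$. By (C.2) and the resolvent identity,
$$\left|\frac{2+\mu_{41}-s}{\kappa}-\Big(\Psi-\frac{c_0\theta}{2}\Big)\right|\le\frac{c_0\theta}{8}+Ch^c.$$
Choose $h$ small enough. By Lemmas B.2 and C.1:

- if $M_-$ does not halt, then $2+\mu_{41}-s\ge c_0\theta/4$;
- if $M_+$ does not halt, then $2+\mu_{41}-s\le-c_0\theta/4$.

The exact solutions supplied when $M_+$ or $M_-$ halts satisfy the first or second inequality, respectively.

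Let the new run have target $4$, with $\rho_4=2$, $\rho_1=y_0$ and $\rho_2=\rho_3=0$. For a small $y_0$ depending only on $\kappa$, equation (3.1) gives (H1) and (H2) with a margin depending only on $\kappa$. ∎

## D Proof of Theorem 3.4

We use two published results.

**Hörmander's estimate** ([14], Theorem 4.4.2). Let $\psi$ be plurisubharmonic on $\mathbb C^2$, and let $v$ be a $\bar\partial$-closed $(0,1)$-form with $\int|v|^2e^{-\psi}<\infty$. Then $\bar\partial u=v$ has a solution with
$$\int|u|^2e^{-\psi}(1+|\zeta|^2)^{-2}\le\int|v|^2e^{-\psi}.$$

**Determinantal representation** ([12]; [13], Theorem 1.13 and Section 6.2). Suppose a real polynomial $f(x,y)$ of degree $n$ has no zeros with $\operatorname{Im}x,\operatorname{Im}y>0$. Then $f=\pm\det(A+xB_++yB_-)$ for real symmetric $n\times n$ matrices with $B_\pm\succeq0$.

**Proposition D.1.** *Let $A,B$ be real symmetric $p\times p$ matrices of norm at most $1$, and let $\eta>0$ be small. There are real symmetric $A',B'$ of size $O(\eta^{-3}\log(1/\eta))$ such that, for all $|s|\le1$, the eigenvalue distributions of $A+sB$ and $A'+sB'$ have Lévy distance $O(\eta)$.*

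*Proof.* Put $\xi=\eta^2$, $k=\lceil C\xi^{-1}\log(1/\xi)\rceil$ and $d=\lceil k/\eta\rceil$, with $C$ large. Define
$$P(x,y)=\det\Big(A+x\frac{I+B}2+y\frac{I-B}2\Big),\qquad\zeta(x)=\frac{x-i}{x+i},\qquad\phi(x)=\frac{x+i\xi}{1-i\xi x}.$$
The polynomial $P$ has no zeros with both imaginary parts positive, and $\zeta(\phi(x))=\frac{1-\xi}{1+\xi}\zeta(x)$. Hence
$$g(\zeta(x),\zeta(y))=\frac{P(\phi(x),\phi(y))}{(\phi(x)+i)^p(\phi(y)+i)^p}$$
defines a polynomial of degree at most $p$ in each variable, with no zeros in the bidisc of radius $1+2\xi$. Choose a holomorphic branch $F=g^{d/p}$ there.

**Step I: Lowering the degree.** Take a cutoff $\chi$ that equals $1$ on the bidisc of radius $1+\xi$, vanishes outside radius $1+3\xi/2$, and has $|\bar\partial\chi|=O(1/\xi)$. Apply Hörmander's estimate with
$$v=F\bar\partial\chi,\qquad\psi=\frac{2d}{p}\log|g|+2k\log^+\frac{\|\zeta\|_\infty}{1+\xi/2}.$$
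The right side of the estimate is $O(\xi^{-2}e^{-c\xi k})$, and $\tilde q=\chi F-u$ is entire.

The growth of $\psi$ gives $\int|\tilde q|^2\prod_{l=1}^2(1+|\zeta_l|)^{-2(d+k+2)}<\infty$. So $\tilde q$ is a polynomial of degree at most $n=d+k$ in each variable.

On the bidisc of radius $1+\xi/2$, the function $u/F$ is holomorphic and $e^{-\psi}=|F|^{-2}$. The mean value inequality gives, on the closed unit bidisc,
$$|\tilde q/F-1|^2=O(\xi^{-6}e^{-c\xi k})\le1/4.$$
Set
$$q(x,y)=\frac{\tilde q(\zeta(x),\zeta(y))}{\tilde q(1,1)}(x+i)^n(y+i)^n.$$
This polynomial has top-degree part $x^ny^n$ and no zeros with $\operatorname{Im}x,\operatorname{Im}y\ge0$. Since $(x+i)/(\phi(x)+i)=(1-i\xi x)/(1+\xi)$, continuous arguments satisfy
$$\arg q(x,y)=\text{const}+\frac dp\arg P(\phi(x),\phi(y))+O(\eta d)\tag{D.1}$$
for real $x,y$ with $|x|,|y|\le R:=1/\eta$.

**Step II: Returning to matrices.** Obtain $f$ from $q$ by taking real parts of the coefficients. Suppose $\operatorname{Im}x,\operatorname{Im}y>0$. The nonconstant polynomial
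$$z\mapsto q(\operatorname{Re}x+z\operatorname{Im}x,\ \operatorname{Re}y+z\operatorname{Im}y)$$
has all its zeros in the open lower half-plane. Comparing $z=\pm i$ gives $|q(x,y)|>|q(\bar x,\bar y)|$, so $f(x,y)\neq0$.

Take a determinantal representation of $f$ of size $2n$. Its top-degree part shows that $B_++B_-\succ0$, and we normalize this sum to $I$ by congruence. Then $f(w+s,w-s)$ is a constant multiple of $\det(wI+\hat A+s\hat B)$, with $\|\hat B\|\le1$.

Let $\mathcal N$ count negative eigenvalues. For real $s$, the polynomial $w\mapsto q(w+s,w-s)$ is monic with all zeros in the open lower half-plane. Its argument decreases strictly from $2n\pi$ to $0$, and this branch is continuous in $(w,s)$. Counting the zeros of $f=|q|\cos(\arg q)$ gives
$$\mathcal N(wI+\hat A+s\hat B)=\pi^{-1}\arg q(w+s,w-s)+O(1).\tag{D.2}$$

**Step III: Comparing eigenvalue counts.** For real $x,y$, write $P(\phi(x),\phi(y))=\det(M+i\Gamma)$ with $M$ real symmetric and $\Gamma\succ0$. A continuous argument is $\sum_l\operatorname{arccot}\nu_l$, where the $\nu_l$ are the eigenvalues of $\Gamma^{-1/2}M\Gamma^{-1/2}$. Splitting them at $\pm1/\eta$ gives
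$$\mathcal N(M+\Gamma/\eta)-\eta p\le\pi^{-1}\arg\det(M+i\Gamma)\le\mathcal N(M-\Gamma/\eta)+\eta p.$$
We have $|\phi(x)-x|\le\xi(1+x^2)$. So for $(x,y)=(w+s,w-s)$ with $|w|\le3$ and $|s|\le1$, both $M\pm\Gamma/\eta$ are within $O(\eta)$ of $wI+A+sB$.

At $x=y=\pm R$, we have $\operatorname{Im}\phi\le2$ and $|\operatorname{Re}\phi|\ge R/2$. The argument is therefore $O(\eta p)$ at $R$, and $\pi p+O(\eta p)$ at $-R$.

Let $n_0=\mathcal N(\hat A+RI)$, and let $V$ be the spectral subspace of $\hat A$ for $[-R,R)$. Equations (D.1) and (D.2) give $d':=\dim V=d(1+O(\eta))$. For $|w|\le3$ and $|s|\le1$, they also show that
$$\frac{\mathcal N(wI+\hat A+s\hat B)-n_0}{d'}$$
lies between the two numbers $\mathcal N((w\pm C\eta)I+A+sB)/p\mp C\eta$.

**Step IV: Compression.** Let $A',B'$ be the compressions of $\hat A,\hat B$ to $V$. The block of $wI+\hat A+s\hat B$ on $V^\perp$ has $n_0$ negative eigenvalues, and its inverse has norm at most $1/(R-4)$. The off-diagonal block has norm at most $1$.

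By the inertia formula for Schur complements, the numerator above equals $\mathcal N(wI+A'+sB'+T)$ with $\|T\|=O(\eta)$. Since the spectrum of $A+sB$ lies in $[-2,2]$, this proves the proposition. ∎

**Proof of Theorem 3.4.** Duplicating tasks if necessary, assume $t=3$, and normalize $\Sigma_1=I$. Apply Proposition D.1 to
$$A=\frac{\Sigma_2+\Sigma_3}{C_3},\qquad B=\frac{\kappa+1}{\kappa-1}\cdot\frac{\Sigma_2-\Sigma_3}{C_3},$$
where $C_3$ makes both norms at most $1$. Define $\Sigma_1'=I$, and obtain $\Sigma_2',\Sigma_3'$ from $A',B'$ by the same linear relations.

Every mixture $\sum_ka_k\Sigma_k$ with $|a|=1$, and every matrix $\kappa\Sigma_l-\Sigma_k$, has the form $c_1I+c_2(A+sB)$ with $|s|\le1$ and bounded $c_1,c_2$. Its primed counterpart therefore has an eigenvalue distribution within Lévy distance $O(\eta)$.

In particular, on a common subspace of codimension $O(\eta d')$, all $\kappa\Sigma_l'-\Sigma_k'$ are at least $-C\eta I$. Compress to this subspace and add $C\eta I/(\kappa-1)$ to each covariance. The result is an instance. By interlacing, the eigenvalue distributions have moved by another $O(\eta)$.

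Hence $\varphi(a)=\tau(\log\sum_ka_k\Sigma_k)$ differs by $O(\eta)$ between the two instances on $\{a\ge0:1\le|a|\le2\}$. On this set, its derivatives of each order are bounded in terms of $\kappa$. The interpolation inequality
$$\|u\|_{C^2}\le C\|u\|_\infty^{9/10}\|u\|_{C^{20}}^{1/10}$$
shows that $\delta=\nabla\varphi$ and $H=-\nabla^2\varphi$ differ by $O(\eta^{9/10})$. Take $\eta=c\epsilon^{10/9}$ and apply Lemma A.1. The resulting size is $O(\epsilon^{-4})$.

Finally, consider a query with tolerance $\eta_0$ and margin $\gamma$, and put $\epsilon=\min(\eta_0,\gamma,1)/8$. Round the entries of the small instances, adding a small multiple of $I$ to preserve the constraints. By Lemma A.1, this gives a computable finite list that approximates every instance within $2\epsilon$ in all runs.

Evaluate (2.1) to accuracy $\epsilon$ for each member of the list. Select one whose computed pilot risks are within $\eta_0+3\epsilon$ of the table, and return the sign of its computed gain. If there is none, answer arbitrarily. On a decisive query such a member exists, and any selected member fits within $2\eta_0$. The answer is therefore correct. ∎
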